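# The Limits of Index Rules in Dynamic Online-Advertising Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the multi-slot dynamic advertising auction of Menache, Ozdaglar, Srikant and Acemoglu, with separable selling probabilities and independent regular values. Their $q\nu$ rule ranks the advertisers once, by a deterministic index. We ask what fraction of the optimal revenue any rule of this kind can guarantee. If the index is continuous in the bid, the answer is exactly $1-1/e\approx0.632$, and the $q\nu$ rule attains it. A discontinuous index can do better. Rounding $q\nu$ and breaking ties toward small selling probabilities gives a guarantee that tends to $0.65$ as the selling probabilities become small or the effective horizon becomes long. No index, continuous or not, guarantees more than $0.695$. The two impossibility results use many slots and a long horizon, and they hold even when the index is tailored to both.

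## 1. INTRODUCTION

Advertising slots are commonly sold by scoring each advertiser and filling the slots in order of score. The score depends only on the advertiser's own bid and quality, which keeps both the allocation and the payments simple. In a one-period auction with separable selling probabilities and regular values, the right score also maximizes revenue.

Menache, Ozdaglar, Srikant and Acemoglu [12] consider an auction that lasts many periods, in which each advertiser leaves after selling its item. Their $q\nu$ rule scores an advertiser by its selling probability $q$ times its virtual valuation $\nu$. They prove that this rule is optimal for one slot and show by example that it can be suboptimal for two. In their simulations, with up to three slots, it loses at most 3.2% of the optimal revenue.

In this paper we ask how far the rule can be improved by changing the score. An *index rule* ranks the advertisers once, by a deterministic function of $(q,\nu)$ that is nondecreasing in $\nu$. The function may depend on the slot qualities, the horizon and the discount factor. For separable selling probabilities and independent regular values, we obtain three results.

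- **Continuous indices cannot improve the worst case.** With sufficiently many slots of qualities $1,\frac12,\frac13,\dots$ and a long undiscounted horizon, every index that is continuous in the bid earns at most a fraction $1-1/e+\varepsilon$ of the optimal revenue on some instance. The $q\nu$ rule always earns at least $1-1/e$.
- **A discontinuous index can.** Round $q\nu$ down to a power of $14/13$, and break ties in favor of the advertiser *less* likely to sell. If all base selling probabilities are at most $\eta$, this rule earns at least a fraction $0.65\sqrt{1-\eta}$, which exceeds $1-1/e$ for $\eta\le0.05$. For arbitrary selling probabilities, its guarantee tends to $0.65$ as the effective horizon grows.
- **No index guarantees more than $0.695$.** This bound holds in the same environments as the first one.

The best guarantee for discontinuous indices is left undetermined between these bounds.

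**Related Work.** Worst-case ratios of particular priority rules on identical machines have been studied for weighted completion time [10, 8] and for unreliable jobs [1]. The closest impossibility result is due to Eberle, Fischer, Matuschke and Megow [5], who show that no index policy is a constant-factor approximation for expected total completion time. Hwang [7] proves a logarithmic lower bound for list policies. Both results rely on highly variable processing times, whereas the jobs here are memoryless and the objective is a reward. Continuous families of scores for static advertising auctions are studied in [11]. We know of no earlier bound over all index rules in the model of [12].

Chan and Farias [3] prove a factor-two guarantee for myopic policies in a broad class of depletion problems. The guarantee $1-1/e$ for the $q\nu$ rule follows from the standard greedy argument [14, 2], and we include it only as a baseline.

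Our proofs draw on several other known ideas. The hard instances have the triangular shape of [9]. Serving slow jobs first is the longest-expected-processing-time rule [15]. The division of rewards in our analysis follows primal-dual analyses of online matching [4]. The benefit of treating nearby bids as one group resembles the benefit of batching found by Feng and Niazadeh [6].

**Paper structure.** Section 2 gives the model and the baseline. Section 3 contains the two impossibility results, and Section 4 treats the rounded rule. Section 5 concludes. The proofs are in Appendix A, except for one polynomial inequality that is verified in Appendix B.

## 2. INDEX RULES FOR THE MULTI-SLOT AUCTION

### 2.1 Model

We use the model of [12, Section 6]. A website offers $K$ slots with weights $1\ge w_1\ge\dots\ge w_K>0$ in each of the periods $m=0,\dots,M-1$. The discount factor is $\delta\in(0,1]$. Put $w_k=0$ for $k>K$, and $W(n)=\sum_{k\le n}w_k$.

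**Bidders.** Bidder $i$ has one item and a known base probability $q_i\in(0,\eta]$. The choice $\eta=1$ imposes no restriction. In a period in which it holds slot $k$, the bidder sells with probability $q_iw_k$, independently of everything else. It is *active* until it sells, and then leaves.

The private values $t_i$ are independent, with densities $f_i$ on bounded intervals and distribution functions $F_i$. They are regular: the virtual valuation $\nu_i=t_i-(1-F_i(t_i))/f_i(t_i)$ increases with $t_i$. We call $c_i=q_i\nu_i$ the *effective bid*. Every compact interval of positive numbers is the range of $c_i$ under some uniform prior.

We call $(w,M,\delta,\eta)$ the *environment*. An *instance* is a finite set of bidders with their base probabilities and priors.

**Exposure.** Let $Y_i(T)$ be the total weight of the slots held by bidder $i$ in the first $T$ periods. We call it the bidder's *exposure*. The probability of a sale in these periods is $q_i\mathbb E Y_i(T)$, so $\mathbb EY_i(T)\le1/q_i$. A set $S$ of bidders receives exposure at most $W(|S|)$ per period.

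Let $\mathsf T\in\{1,\dots,M\}$ be an independent random horizon with $\mathbb P(\mathsf T>m)=\delta^m$ for $m<M$. Its mean $\bar T=\sum_{m<M}\delta^m$ is the *effective horizon*. The expected discounted virtual surplus of an allocation is

$$\mathbb E\sum_i c_iY_i(\mathsf T).\tag{1}$$

We use two facts from [12, Theorem 4 and the proof of Proposition 6], which follow Myerson [13].

1. The revenue of an incentive compatible, individually rational mechanism is at most (1).
2. Call an allocation *monotone* if each bidder's discounted selling probability is nondecreasing in its own report. A monotone allocation has incentive compatible, individually rational payments whose revenue equals (1).

We write $R^*$ for the optimal revenue.

### 2.2 Index Rules

**Definition 2.1.** *An* index *is a real function $I(q,c)$, defined for $c>0$ and nondecreasing in $c$. It may depend on the environment. Its* index rule *lists the bidders with $c_i>0$ by decreasing $I(q_i,c_i)$, with ties going to the smaller label. In every period, the $k$th active bidder on the list gets slot $k$. The index is* continuous *if $I(q,\cdot)$ is continuous for each $q$.*

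No regularity in $q$ is required. Every score of the form $g(q)\nu$ with $g>0$ is a continuous index, and the $q\nu$ rule is $I(q,c)=c$.

Every index rule is monotone, by the argument of [12, Theorem 5]. The bidders ahead of $i$ are unaffected by those behind them. A higher report by $i$ shortens this prefix, so it weakly improves the slot of $i$ in every period until its sale. Let $R(I)$ be the revenue of the resulting mechanism.

**Definition 2.2.** *The* guarantee *$\rho(I)$ of an index in a given environment is the infimum of $R(I)/R^*$ over all instances with $R^*>0$.*

The following baseline is the one to be improved.

**Proposition 1.** *In every environment, the guarantee of the $q\nu$ rule is at least $1-\frac1e+\frac1{2e\bar T}$.*

## 3. LIMITS OF INDEX RULES

### 3.1 Staircase Instances

**Definition 3.1.** *An environment is* harmonic *if $w_k=1/k$ for $k\le K$, $\delta=1$, and $M\ge K/\eta$. In such an environment, a bidder has* level *$r\le\ln K$ if its base probability is $e^r/M$. We write $I_r(c)=I(e^r/M,c)$.*

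A group of $e^r$ bidders can use slots of total weight about $r$. A large group can therefore be served on poor slots, leaving the good slots to a small group. If the large group has priority, it takes the good slots as well and sells out early, after which the poor slots stay empty. Our instances repeat this effect on several scales.

Fix $J\ge0$ and $\tau_1,\dots,\tau_J\in(0,1)$ with sum $\tau\le1$. Define

$$x_0=a_0=1,\qquad x_j=\frac{x_{j-1}}{1-\tau_j},\qquad a_j=x_j-x_{j-1}=\tau_jx_j\quad(1\le j\le J).$$

Take levels $r'\le r$ with $x_Jr\le\ln K$, and put $r_j=x_jr$. A *staircase instance* consists of the following bidders.

- For $0\le j\le J$, class $j$ has $n_j=\lceil a_jre^{r_j}\rceil$ bidders of level $r_j$. Their effective bids lie in $[c_j,(1+\epsilon)c_j]$.
- The class of *decoys* has $2n_0$ bidders of level $r'$. Their effective bids lie in $[c',(1+\epsilon)c']$, and their labels are smaller than those of class 0.

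Here all $c_j$ are positive, $0<c'\le2c_0$, and $0<\epsilon\le1$.

**Lemma 1.** *Suppose that, for every draw of the values, an index rule lists the classes in the order $J,\dots,1$, decoys, $0$. Then*

$$\frac{R(I)}{R^*}\le(1+\epsilon)\,\frac{\sum_{j=1}^Ja_jc_j+(1-\tau)c'}{\sum_{j=1}^Ja_jc_j+c_0}+o(1).\tag{2}$$

*The error tends to zero as $r\to\infty$, at a rate that depends only on $\tau_1,\dots,\tau_J$.*

### 3.2 Continuous Indices

An index can try to avoid the order in Lemma 1 by favoring low levels. The case $J=0$ limits how much it can favor them, so over some long range of levels it hardly favors them at all. If the index is continuous, small changes in the bids then produce the bad order.

**Theorem 2.** *For every $\varepsilon>0$ there is $K_0$ such that, in every harmonic environment with $K\ge K_0$, every continuous index satisfies $\rho(I)\le1-1/e+\varepsilon$.*

Together with Proposition 1, this shows that the $q\nu$ rule is optimal among continuous indices in the worst case over environments. This holds for every fixed $\eta$, however small.

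### 3.3 Arbitrary Indices

A discontinuous index can force the bids of successive classes apart by some factor $b>1$, which makes the staircase less harmful. To do so, it must let some low-level bidder overtake a bid about $b$ times its own. The decoys exploit this, and no value of $b$ avoids both losses.

**Theorem 3.** *There is $K_0$ such that, in every harmonic environment with $K\ge K_0$, every index satisfies $\rho(I)\le0.695$.*

## 4. THE ROUNDED $q\nu$ RULE

### 4.1 The Rule and Its Guarantee

**Definition 4.1.** *Let $b=14/13$. The* rounded $q\nu$ rule *has the index $I^\circ(q,c)=\lfloor\log_bc\rfloor-q$.*

Write $u_i=b^{\lfloor\log_bc_i\rfloor}$, so that $u_i\le c_i<bu_i$. Bidders with the same $u_i$ form a *bucket*. The rule lists the buckets by decreasing $u_i$, and the bidders of each bucket by increasing $q_i$. It uses no information about the environment. As with the $q\nu$ rule, a bidder's selling probability is a step function of its report, with at most one step per position in the list.

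**Theorem 4.** *In every environment,*

$$\rho(I^\circ)\ge0.65\,\max\Big\{\sqrt{1-\eta},\ 1-\sqrt{8\eta/\bar T}\Big\}.$$

In harmonic environments $\bar T\ge K/\eta$. For large $K$, the rounded rule therefore has a strictly better guarantee there than every continuous index. A small separation also holds with no assumption on the environment.

**Corollary 5.** *In every environment, the $q\nu$ rule or the rounded $q\nu$ rule has guarantee at least $1-1/e+10^{-5}$.*

The rest of this section states the four lemmas behind Theorem 4.

### 4.2 A Clairvoyant Benchmark

Fix the values and an integer horizon $T\le M$. Give each bidder an independent exponential *size* $X_i$ with mean $1/q_i$, and let

$$\hat w_{ik}=-\ln(1-q_iw_k)/q_i\in[w_k,\infty].$$

A period in slot $k$ uses up $\hat w_{ik}$ of the bidder's size. If less than that remains, the remainder is used up and the bidder sells. By memorylessness, this reproduces the selling probability $q_iw_k$, and the expected amount used up is $w_k$. For a set $S$ of bidders, define

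$$P_T(S)=\min_{A\subseteq S}\Big\{T\,W(|A|)+\sum_{i\in S\setminus A}X_i\Big\}.$$

**Lemma 2.** *Let $\sigma_T=\max\{\sqrt{1-\eta},\,1-\sqrt{2\eta/T}\}$. For every allocation policy and every set $S$,*

$$\mathbb EP_T(S)\ge\sigma_T\,\mathbb E\sum_{i\in S}Y_i(T).$$

### 4.3 Comparing the Rule with the Benchmark

Number the bidders in list order, and let period $m$ occupy the time interval $[m,m+1)$. Let $C_i$ be the number of periods, among the first $T$, in which bidder $i$ is active. A bidder is *$k$-leading* at time $s$ if it is among the first $k$ active bidders at that time.

**Lemma 3.** *On every sample path, and for every set $Z$ of at most $k$ bidders, there are nondecreasing maps $\lambda_j:[0,C_j)\to\{1,\dots,j\}$, $j\in Z$, with the following property. At each time $s$, the bidders $\lambda_j(s)$ with $C_j>s$ are distinct and $k$-leading.*

We call $\lambda_j$ the *track* of $j$. If a track passes through many buckets, its early bidders have much larger bids than $j$, and the analysis gains from this. If it stays long in one bucket, the gain comes instead from the ordering by $q$, through the next lemma. Let

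$$\phi(\kappa)=1-\tfrac23e^{-\kappa},\qquad\psi(\kappa)=\kappa-1+e^{-\kappa}.$$

Both functions are nonnegative and increasing on $[0,\infty)$.

**Lemma 4.** *Let $X$ be exponential with mean 1, let $L\in[0,\infty]$, and let $\kappa=\kappa(X)\ge0$ be bounded and nonincreasing in $X$. Then*

$$\mathbb E\big[\min(X,\kappa)-\kappa\mathbf 1\{X>L\}\big]\le\mathbb E\big[\phi(\kappa)\min(X,L)-\psi(\kappa)\mathbf 1\{X>L\}\big].$$

For $v\in[0,1]$, let

$$\chi(v)=\sup_{\kappa\ge0}\{v\phi(\kappa)-(1-v)\psi(\kappa)\}=v-(1-v)\ln\frac{1-v/3}{1-v},\tag{3}$$

with $\chi(1)=1$. This function is continuous and nondecreasing, and $\chi(0)=0$. It is therefore the distribution function of a random variable $V\in[0,1]$. The last lemma combines the two gains.

**Lemma 5.** *Let $\alpha=0.65$ and $D(x)=0.35\,(x+0.65x^2+0.35x^3)$, so that $D(1)=\alpha b$. For $h,\ell\ge0$ with $h+\ell\le1$,*

$$bD(h)+\ell\,\big[1-\mathbb E(\alpha-D(h+\ell V))^+\big]\ge D(h+\ell).\tag{4}$$

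## 5. CONCLUSION

In the separable model, the $q\nu$ rule has the best worst-case revenue guarantee among continuous indices. Rounding the index improves on it, and no index goes beyond $0.695$.

Several questions remain. For small selling probabilities or long effective horizons, the best guarantee lies between $0.65-o(1)$ and $0.695$. Without either assumption we obtain only the margin in Corollary 5. Our hard instances need a very large number of slots, so the best index for a few slots is also open. Finally, Theorems 2 and 3 do not cover indices that are randomized, that change over time, or that use the prior other than through the virtual valuation.

## APPENDIX

## A. PROOFS

We repeatedly use Chebyshev's association inequality: a nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance.

**Proof of Proposition 1.** Fix the values and discard the bidders with $c_i\le0$. Let $B_T$ be the maximum of $\sum c_iz_i$ subject to $0\le z_i\le1/q_i$ and $\sum_{i\in S}z_i\le TW(|S|)$ for all $S$. Then $B_T$ bounds the $T$-period surplus of every policy, and $B_T/T$ is nonincreasing in $T$. Let $z$ be a maximizer.

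Let $S$ be a prefix of the $q\nu$ list. Let $A_m$ be its active members at the start of period $m$, and let $G(m)=\mathbb E\sum_{i\in S}Y_i(m)$. Then

$$\sum_{i\in S}z_i\le\mathbb E\Big[TW(|A_m|)+\sum_{i\in S\setminus A_m}\frac1{q_i}\Big]=T\big(G(m+1)-G(m)\big)+G(m).$$

Hence $G(T)\ge(1-(1-1/T)^T)\sum_{i\in S}z_i$. Comparing the power series of the logarithms gives $(1-1/T)^T\le e^{-1}(1-\frac1{2T})$. Integrating over the prefixes $\{i:c_i>\theta\}$ shows that the rule has $T$-period surplus at least $(1-\frac1e+\frac1{2eT})B_T$. Finally, $\mathbb E[B_{\mathsf T}/\mathsf T]\ge\mathbb E[B_{\mathsf T}]/\bar T$ by the association inequality. □

**Proof of Lemma 1.** Under any policy, the number of sales of a class minus its base probability times its exposure is a martingale. Its variance is at most the size of the class. By Kolmogorov's inequality, with probability $1-O(re^{-r})$ this martingale stays within $e^{r_j}$ of zero for every class $j$, and within $e^r$ for the decoys. Every class always has exposure $O(rM)$, so the complementary event changes expected exposures by $o(rM)$. We work on the good event.

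Call class $j$ *intact* while its exposure is at most $(a_jr-2)M$. An intact class has at least $n_j-(a_jr-2)e^{r_j}-e^{r_j}\ge e^{r_j}$ active members. The decoys receive exposure at most $MW(2n_0)=M(r+O(\log r))$. For large $r$, at least $e^r$ of them are therefore always active.

*Optimal revenue.* Reserve the slots $k\le e^{r_0}$ for class 0, and the slots $e^{r_{j-1}}<k\le e^{r_j}$ for class $j\ge1$. Fill each block with active members of its class, in order of label. Block $j$ has weight at least $a_jr-1$, and it is full while class $j$ is intact. So class $j$ ends with exposure at least $(a_jr-2)M$. This allocation ignores the reports and is thus monotone. Hence

$$R^*\ge(1-o(1))\,rM\sum_{j=0}^Ja_jc_j.$$

*Revenue of the rule.* For $j\ge1$, let $m_j$ be the number of periods that start with class $j$ intact, and put $m_{J+1}=0$. During the first $m_{j+1}$ periods, class $j$ is behind at least $e^{r_{j+1}}$ bidders and receives at most $n_je^{-r_{j+1}}\le1$ per period. Afterwards it receives at most $W(n_j)=x_jr+O(\log r)$ per period. Since $a_j=\tau_jx_j$,

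$$m_j\ge\min\{M,\ m_{j+1}+(\tau_j-o(1))M\}.$$

It follows that $m_1\ge(\tau-o(1))M$. The exposures are now bounded as follows.

- The decoys receive at most 1 per period in the first $m_1$ periods, and at most $r+O(\log r)$ per period afterwards. Their total is at most $(1-\tau+o(1))rM$.
- Class 0 is always behind at least $e^r$ decoys. It receives at most $\ln(1+n_0e^{-r})=O(\log r)$ per period.
- Class $j\ge1$ has expected exposure at most $n_jMe^{-r_j}=(a_j+o(1))rM$.

Multiplying by the largest effective bids and dividing by the bound on $R^*$ gives (2). The error is uniform in the bids because $c'\le2c_0$. □

**Proof of Theorem 2.** Let $r_*$ be a large constant. We may assume that $\rho(I)>0.6$. Then, whether or not $I$ is continuous,

$$r_*\le r'\le r\le\ln K\ \text{ and }\ I_{r'}(c')\ge I_r(c)\quad\Longrightarrow\quad c<2c'.\tag{5}$$

Otherwise Lemma 1 with $J=0$, $c_0=c/(1+\epsilon)$ and small $\epsilon$ would give $\rho(I)\le\frac12(1+\epsilon)^2+o(1)<0.6$.

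Now let $I$ be continuous. Put $z=I_{r_*}(1)$ and $\gamma(r)=\inf\{c>0:I_r(c)>z\}$ for $r\in[r_*,\ln K]$. Then $\gamma(r_*)\ge1$, and $\gamma(r)\le2$ by (5).

Suppose that $\gamma(r)=0$. Then $KM$ bidders of level $r$ with arbitrarily small effective bids would be listed ahead of a bidder of level $r_*$ with effective bid in $[\frac12,1]$. They would fill all slots in all periods, giving $\rho(I)=0$. Hence $\gamma(r)>0$, and continuity gives $I_r(\gamma(r))=z$.

Fix $J\ge2$, take $\tau_j=1/J$ for all $j$, and fix a small $\epsilon$. Note that $x_J\le4$. Start at $r=r_*$, and replace $r$ by $x_jr$ whenever $\gamma(x_jr)>(1+\epsilon)\gamma(r)$ for some $j$. There are at most $\ln2/\ln(1+\epsilon)$ replacements. For large $K$, we thus reach a level $r$ with $x_Jr\le\ln K$ and

$$\gamma(r_j)\le(1+\epsilon)\gamma(r)\qquad(1\le j\le J).$$

Set $r'=r$ and $c'=c_0=\gamma(r)/(1+\epsilon)$. Place the effective bids of class 0 in the lower half of $[c_0,\gamma(r)]$, and those of the decoys in the upper half. All these bidders have index at most $z$, and the decoys precede class 0.

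Set $c_j=\gamma(r_j)$ for $j\ge1$. For $c>c_j$, the index $I_{r_j}(c)$ exceeds $z$, and it tends to $z$ as $c\downarrow c_j$. So for $j=J,\dots,1$ in turn, we can give class $j$ a closed interval of effective bids inside $(c_j,(1+\epsilon)c_j)$ on which its index is below every index of class $j+1$. There is no such constraint for $j=J$.

Lemma 1 now applies, with $\tau=1$ and $c_j\le(1+\epsilon)^2c_0$. It gives

$$\rho(I)\le(1+\epsilon)^3\,\frac{x_J-1}{x_J}+o(1)=(1+\epsilon)^3\big(1-(1-1/J)^J\big)+o(1).$$

Choose $J$ large, $\epsilon$ small, $r_*$ large, and then $K_0$ large. None of these choices depends on $I$, $M$ or $\eta$. □

**Proof of Theorem 3.** We may again assume (5). For $s\in[r_*,\ln K]$, let

$$\beta(s)=\sup\{c/c' : I_{r'}(c')\ge I_r(c)\text{ for some }r_*\le r'\le r\le s\}.$$

This function is nondecreasing, with values in $[1,2]$. Fix a small $\epsilon$. If $K$ is large, some $s$ among $r_*,2r_*,4r_*,\dots$ satisfies $2s\le\ln K$ and $\beta(2s)\le(1+\epsilon)\beta(s)$. Write $\beta=\beta(s)$. Choose $r_*\le r'\le r\le s$ and $c,c'$ with

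$$I_{r'}(c')\ge I_r(c),\qquad\beta/(1+\epsilon)\le c/c'\le\beta.$$

Take any staircase with $x_J\le2$. Set $c_0=c/(1+\epsilon)$, and $c_j=\big((1+\epsilon)^3\beta\big)^jc'$ for $j\ge1$. The decoys precede class 0, because $I$ is nondecreasing in the bid.

Every effective bid of class 1 is more than $\beta(2s)$ times every effective bid of a decoy. The level of class 1 is higher than that of the decoys, and at most $2s$. By the definition of $\beta(2s)$, class 1 has strictly larger indices than the decoys. The same argument places class $j+1$ ahead of class $j$ for $j\geq1$. Lemma 1 gives

$$\rho(I)\le\frac{\Sigma+(1-\tau)/\beta}{\Sigma+1}+O(\epsilon)+o(1),\qquad\Sigma=\sum_{j=1}^Ja_j\beta^{j-1}.$$

The fraction is at most $0.694$ if and only if

$$0.306\,\Sigma+(1-\tau)/\beta\le0.694.\tag{6}$$

If $\beta\ge1.225$, take $J=1$ and $\tau_1=2/5$, so that $x_1=5/3$. The left side of (6) is $0.204+0.6/\beta<0.694$.

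If $1\le\beta\le1.225$, take $(\tau_1,\tau_2,\tau_3)=(\frac14,\frac15,\frac16)$, so that $a_1=a_2=a_3=\frac13$ and $x_3=2$. The left side of (6) is $0.102(1+\beta+\beta^2)+\frac{23}{60\beta}$. This is convex in $\beta$. It is below $0.690$ at $\beta=1$ and below $0.693$ at $\beta=1.225$.

Taking $\epsilon$ small, $r_*$ large and then $K_0$ large completes the proof. □

**Proof of Lemma 2.** Run the policy on the sizes $X_i$. If $i\in S$ holds slot $k$ in a period $m<T$, write the amount of size used up as $w_k\xi_{ikm}$. Otherwise put $\xi_{ikm}=0$. Let $p=q_iw_k\le\eta$. Given the past and the assignment of $i$ to $k$, the variable $\xi=\xi_{ikm}$ has mean 1, and

$$\xi\le\frac{-\ln(1-p)}p\le\frac1{\sqrt{1-\eta}},\qquad\mathbb E\xi^2=2\sum_{n\ge2}\frac{p^{n-2}}{n(n-1)}\le1+\eta.$$

Put $U_{il}=\sum_{k\le l}\sum_m\xi_{ikm}$ and $U'_k=\sum_i\sum_m\xi_{ikm}$. For $\lambda\in[0,1]$ and $A\subseteq S$,

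$$\lambda\sum_{i\in A}U_{il}\le T\min(l,|A|)+\Delta_l,\qquad\Delta_l=\sum_{i\in S}(\lambda U_{il}-T)^++\sum_{k\le l}(\lambda U'_k-T)^+.$$

Multiply by $w_l-w_{l+1}$ and sum over $l$. For $i\notin A$, use the fact that at most $X_i$ is used up. Minimizing over $A$ and taking expectations gives

$$\lambda O\le\mathbb EP_T(S)+\sum_l(w_l-w_{l+1})\,\mathbb E\Delta_l,\qquad O=\mathbb E\sum_{i\in S}Y_i(T).$$

For $\lambda=\sqrt{1-\eta}$, every $\Delta_l$ vanishes, which proves the first bound.

For the second bound, let $U$ be one of the sums $U_{il}$ or $U'_k$, and let $n\le T$ be its number of nonzero terms. Then $U-n$ is a sum of martingale differences, so $\mathbb E(U-n)^2\le\eta\,\mathbb En$. For $\lambda<1$,

$$(\lambda U-T)^+\le\big(\lambda(U-n)-(1-\lambda)T\big)^+\le\frac{(U-n)^2}{4(1-\lambda)T}.$$

With the weights $w_l-w_{l+1}$, the numbers $\mathbb En$ add up to $O$ in each of the two parts of $\Delta_l$. Thus $\mathbb EP_T(S)\ge\big(\lambda-\frac{\eta}{2(1-\lambda)T}\big)O$. Take $1-\lambda=\sqrt{\eta/(2T)}$. □

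**Proof of Lemma 3.** Seat the $k$-leading bidders in $k$ seats. A bidder keeps its seat until it leaves, and vacated seats go to the next waiting bidders in list order. The occupants of each seat have increasing numbers.

If $j\in Z$ is the first member of $Z$ to occupy some seat, let $\lambda_j$ follow the occupant of that seat throughout $[0,C_j)$. Suppose there are $n$ such bidders. Then $k-n$ seats never hold a member of $Z$, and at most $k-n$ members of $Z$ remain. Give each remaining member $j$ a different one of these seats. Let $\lambda_j$ follow the occupant of that seat while $j$ is waiting, and let it equal $j$ once $j$ is seated.

While $j$ waits, every seat holds a bidder with a smaller number. So each $\lambda_j$ is well defined, nondecreasing and at most $j$. No two tracks use the same seat at the same time. □

**Proof of Lemma 4.** We must show that $\mathbb E\,g(X,\kappa(X))\ge0$, where

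$$g(X,\kappa)=\phi(\kappa)\min(X,L)+(1-e^{-\kappa})\mathbf 1\{X>L\}-\min(X,\kappa).$$

By dominated convergence we may assume that $L<\infty$. Let $x=\sup\{y\geq0:\kappa(y)\ge y\}$. Then $\kappa\ge x$ on $[0,x)$ and $\kappa\le x$ on $(x,\infty)$.

For $X<x$, lowering $\kappa(X)$ to $x$ does not increase $g$. For $X>x$, the function $g(X,\cdot)$ is concave on $[0,x]$. So the expectation does not increase when $\kappa(X)$ is replaced by $x\mathbf 1\{U<\kappa(X)\}$, with $U$ independent and uniform on $[0,x]$. It therefore suffices to treat $\kappa(X)=x\mathbf 1\{X\le y\}$ with $y\in[x,\infty]$.

For this $\kappa$, the expectation is nondecreasing in $L$ on $[y,\infty)$, so we may assume that $L\le y$. We have

$$\mathbb E[\min(X,x);X\le y]=1-e^{-x}-xe^{-y},$$

and the same formula holds with $L$ in place of $x$. Substituting gives

$$\mathbb Eg=\tfrac13e^{-x}(1-e^{-L})+e^{-y}\big[x-(1-e^{-x})(1+\tfrac23L)\big].$$

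If the bracket is nonnegative, we are done. Otherwise $e^{-y}\le e^{-L}$ gives

$$e^L\,\mathbb Eg\ge e^{-x}\big[\tfrac13e^L+\tfrac23(1+L)\big]+x-1-\tfrac23L\ge e^{2L/3-x}-1-(\tfrac23L-x)\ge0.$$

The middle step uses $\frac13e^L+\frac23(1+L)\ge e^{2L/3}$. To see this, expand the difference as a power series. It starts with $L(\frac13-\frac L{18}+\frac{L^2}{162})\ge0$, and all later coefficients are positive. □

**Proof of Theorem 4.** Fix the values and a horizon $T$, and discard the bidders with $c_i\le0$. Run the rounded rule on the sizes $X_i$. Let $y_i(s)$ be the weight of the slot held by $i$ at time $s$, and extend exposure to real times by $Y_i(s)=\int_0^sy_i$. Put $S_\theta=\{i:\alpha c_i>\theta\}$. The main claim is

$$\mathbb E\sum_ic_iY_i(T)\ge\int_0^\infty\mathbb EP_T(S_\theta)\,d\theta.\tag{7}$$

*Step 1: bounding the benchmark.* Define

$$H_i=\min\{\alpha c_i,\ u_iD(C_i/T)\},\qquad n_\theta=|\{i:H_i>\theta\}|,\qquad\omega_\theta=Tw_{n_\theta+1}.$$

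Concavity of $W$ gives $TW(n)\le TW(n_\theta)+(n-n_\theta)\omega_\theta$ for all $n$. Take $A=\{i\in S_\theta:X_i>\omega_\theta\}$ in the definition of $P_T$. Since $H_i>\theta$ implies $i\in S_\theta$,

$$P_T(S_\theta)\le TW(n_\theta)+\sum_{i\in S_\theta}\big[\min(X_i,\omega_\theta)-\omega_\theta\mathbf 1\{H_i>\theta\}\big].\tag{8}$$

*Step 2: charging each bracket to the bidder's own exposure.* Every $C_j$ is nondecreasing in every size. This follows by induction along the list: if the bidders ahead of $j$ stay longer, then $j$ gets a weakly worse slot in each period. Hence $\omega_\theta$ is nonincreasing in every size.

Fix $\theta>0$ and $i\in S_\theta$, and condition on all sizes except $X_i$. Since $\theta<\alpha bu_i=u_iD(1)$, there is a unique $s^*\in(0,T)$ with $u_iD(s^*/T)=\theta$. Let $m=\lfloor s^*\rfloor$. Let $L$ be the sum of $\hat w_{ik}$ over the slots that $i$ would hold in the first $m$ periods if it did not sell. Then $L$ does not depend on $X_i$, and almost surely

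$$H_i>\theta\iff C_i>m\iff X_i>L.$$

Put $\kappa=q_i\omega_\theta$. By Lemma 4, applied to $q_iX_i$, the expectation of the bracket in (8) is at most

$$\mathbb E\big[\phi(\kappa)\min(X_i,L)-\psi(\kappa)\mathbf 1\{X_i>L\}/q_i\big].$$

Both $\phi(\kappa)$ and $\psi(\kappa)$ are nonincreasing in $X_i$, so the association inequality applies twice.

- The variable $\min(X_i,L)$ is the total size used up in the first $m$ periods. Given that $i$ is active in one of them, the amount used up in it is nondecreasing in $X_i$, and its mean is the exposure in that period. Hence $\mathbb E[\phi(\kappa)\min(X_i,L)]\le\mathbb E[\phi(\kappa)Y_i(m)]$.
- Given $X_i>L$, the exposure $Y_i(T)-Y_i(m)$ is nondecreasing in $X_i$ and has mean at most $1/q_i$. Hence $\mathbb E[\psi(\kappa)(Y_i(T)-Y_i(m))]\le\mathbb E[\psi(\kappa)\mathbf 1\{X_i>L\}]/q_i$.

Replacing $m$ by $s^*$ only increases the resulting bound. The expected bracket is therefore at most $\mathbb E\int_0^Ty_i(s)\pi_{i\theta}(s)\,ds$, where

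$$\pi_{i\theta}(s)=\begin{cases}\phi(q_i\omega_\theta)&\text{if }u_iD(s/T)<\theta,\\-\psi(q_i\omega_\theta)&\text{otherwise.}\end{cases}$$

Define the *net rate* $e_i(s)=c_i-\int_0^{\alpha c_i}\pi_{i\theta}(s)\,d\theta$. Since $\pi_{i\theta}\le1$ and $c_i\ge u_i$,

$$e_i(s)\ge u_i-\int_0^{\alpha u_i}\pi_{i\theta}(s)\,d\theta\ge0.\tag{9}$$

After integrating (8) over $\theta$, we see that (7) follows if, on every sample path,

$$\sum_i\int_0^Ty_i(s)e_i(s)\,ds\ge T\int_0^\infty W(n_\theta)\,d\theta.\tag{10}$$

*Step 3: reduction to one track.* We have

$$y_i(s)=\sum_k(w_k-w_{k+1})\mathbf 1\{i\text{ is }k\text{-leading at }s\},\qquad W(n)=\sum_k(w_k-w_{k+1})\min(k,n).$$

Moreover, $\int_0^\infty\min(k,n_\theta)\,d\theta=\sum_{j\in Z}H_j$, where $Z$ consists of the $k$ bidders with the largest $H_j$, or of all bidders if there are fewer than $k$. Apply Lemma 3 to $Z$. The tracks are disjoint and the net rates are nonnegative. So (10) follows once we show that every track satisfies

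$$\int_0^{C_j}e_{\lambda_j(s)}(s)\,ds\ge TH_j.\tag{11}$$

*Step 4: proof of (11).* Split the track into *phases*, the maximal intervals on which it stays in one bucket. Consider a phase $[Th,T(h+\ell))$ in the bucket with rounded bid $u$, and fix $\theta\in(0,\alpha u)$. Let $v$ be the fraction of the phase on which $uD(s/T)<\theta$. This is an initial part of the phase.

The rule lists each bucket by increasing $q$, so $q_{\lambda_j(s)}\omega_\theta$ is nondecreasing during the phase. Some $\kappa\ge0$ thus bounds it from above on the initial part and from below on the rest. Since $\phi$ and $\psi$ are increasing, the average of $\pi_{\lambda_j(s)\theta}(s)$ over the phase is at most

$$v\phi(\kappa)-(1-v)\psi(\kappa)\le\chi(v)=\mathbb P\big(uD(h+\ell V)\le\theta\big).$$

Integrate over $\theta\in(0,\alpha u)$ and use (9). The contribution of the phase to the left side of (11) is at least

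$$Tu\,\ell\,\big[1-\mathbb E(\alpha-D(h+\ell V))^+\big].$$

We show by induction that the total up to the end of this phase is at least $TuD(h+\ell)$. The preceding phase has rounded bid at least $bu$, so the total before the present phase is at least $TbuD(h)$. This also holds for the first phase, where $h=0$. Lemma 5 completes the induction step.

The last phase ends at $C_j$. Its rounded bid is at least $u_j$, because $\lambda_j\le j$. The total is thus at least $Tu_jD(C_j/T)\ge TH_j$. This proves (11), and hence (7).

*Step 5: revenue.* At the given values, let $O_T$ be the expected $T$-period surplus that the optimal mechanism collects from the bidders with $c_i>0$. By Lemma 2, the right side of (7) is at least $\alpha\sigma_TO_T$. Both $\sigma_T$ and $O_T$ are nondecreasing in $T$, so $\mathbb E[\sigma_{\mathsf T}O_{\mathsf T}]\ge\mathbb E\sigma_{\mathsf T}\,\mathbb EO_{\mathsf T}$. Averaging over the values gives

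$$R(I^\circ)\ge\alpha\,\mathbb E[\sigma_{\mathsf T}]\,R^*.$$

For $0\le x<M$ we have $\mathbb P(\mathsf T\le x)\le x(1-\delta)\le x/\bar T$. So $\mathsf T$ stochastically dominates a uniform variable on $[0,\bar T]$, and $\mathbb E\,\mathsf T^{-1/2}\le2/\sqrt{\bar T}$. Hence $\mathbb E\sigma_{\mathsf T}\ge\max\{\sqrt{1-\eta},\,1-\sqrt{8\eta/\bar T}\}$. □

**Proof of Corollary 5.** If $\bar T\ge12000$, Theorem 4 gives a guarantee above $0.633$. Otherwise $1/(2e\bar T)>10^{-5}$, and Proposition 1 applies. □

## B. PROOF OF LEMMA 5

Write $D=0.35\,d$, where $d(x)=x+0.65x^2+0.35x^3$. After division by $0.35$, inequality (4) becomes $\Phi\ge\Psi$, where

$$\Phi=\tfrac{14}{13}d(h)+\ell+\ell\,\mathbb Ed(h+\ell V)-d(h+\ell),\qquad\Psi=\ell\,\mathbb E\big(d(h+\ell V)-\tfrac{13}7\big)^+.$$

**An upper bound on $\Psi$.** We have $d(0.95)<13/7$, so $\Psi=0$ when $h+\ell\le0.95$. In general, convexity and $d(1)=2$ give $(d(x)-\frac{13}7)^+\le\frac{20}7(x-0.95)^+$ on $[0,1]$.

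By (3), $\mathbb P(1-V<\xi)\le\xi(1-\ln\xi)$ for $0<\xi\le1$. This implies $\ell\,\mathbb P(\ell(1-V)<y)\le y(1-\ln y)$ for $0<y\le1$. Since $h+\ell V\le1-\ell(1-V)$,

$$\Psi\le\frac{20}7\int_0^{0.05}y(1-\ln y)\,dy=\frac{1.5+\ln20}{280}<0.017.$$

It remains to prove that $\Phi\ge0$ always, and that $\Phi\ge0.017$ when $h+\ell\ge0.95$.

**A lower bound on $\Phi$.** Expanding (3) gives $\chi(v)=v-(1-v)\sum_{n\ge1}(1-3^{-n})v^n/n$. Hence

$$\mathbb EV^k=\frac1{k+1}\sum_{n=1}^{k+1}\frac1n-k\sum_{n\ge1}\frac{3^{-n}}{n(n+k)(n+k+1)}.$$

In particular, $\mathbb EV>0.688$, $\mathbb EV^2>0.54$ and $\mathbb EV^3>0.46$. Expanding $d$ around $h$ and using these bounds,

$$\begin{aligned}\Phi\ge{}&\tfrac1{13}d(h)-\ell\,(0.3h+0.4h^2-0.35h^3)\\&+\ell^2(0.038-0.1556h+0.7224h^2)+0.567h\ell^3+0.16\ell^4.\end{aligned}$$

Comparing coefficients monomial by monomial, the right side is at least

$$h\big[\tfrac1{13}-0.319\ell+0.096\ell^2+0.567\ell^3\big]+h^2\big[0.05-0.24\ell+0.3\ell^2\big]+Q,$$

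where

$$Q=0.026h^3+0.35h\ell(h-0.23)^2+0.42\ell^2(h-0.3)^2+0.16\ell^4.$$

Since $\ell(\ell-0.4)^2\ge0$, the first bracket is at least $\frac1{13}-0.41\ell+0.549\ell^2$. This quadratic has negative discriminant, so it is positive. The second bracket equals $0.3(\ell-0.4)^2+0.002$. Thus $\Phi\ge Q\ge0$.

**The range $h+\ell\ge0.95$.** If $h\ge0.95$, then $Q\ge0.026h^3>0.022$. Otherwise, since $Q$ increases with $\ell$, it suffices to take $h=0.5+x$ and $\ell=0.45-x$ with $-0.5\le x\le0.45$. Then

$$Q=0.018953875+0.02132925\,x+0.227835\,x^2-0.6785\,x^3+0.23\,x^4.$$

For $x\le0$, the last two terms are nonnegative, and the first three form a quadratic whose minimum exceeds $0.018$. For $0\le x\le0.45$, the cubic $0.02132925+0.227835x-0.6785x^2+0.23x^3$ is concave and positive at both endpoints, so again $Q>0.018$. □
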